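\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title[The economical coarse space for Maxwell equations]{Exponential accuracy of the economical coarse space for time-harmonic Maxwell equations on convex subdomains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} The hybrid Schwarz preconditioner of Li and Hu has an economical variant, in which local eigenfunctions are replaced by solutions whose impedance data are vector spherical harmonics of degree at most $\mu$. We ask how large $\mu$ has to be. We consider constant coefficients, wave number $\kappa$, N\'ed\'elec elements of fixed order $p$ on quasi-uniform meshes, and shape-regular convex polyhedral subdomains of size $H\ge\kappa^{-1}$. On faces in the physical boundary we add piecewise constant data. We prove that, if $\mu\ge C\kappa H$ and $\kappa h$ is small, every discrete Maxwell-harmonic field differs from a field in the economical space by a boundary layer. Up to a stability factor, this layer decays exponentially to a depth of order $(\kappa h)^{-p}$ wavelengths. Now let $h\sim\kappa^{-1-\gamma}$ and $H\sim\kappa^{-\beta}$ with $\gamma>0$ and $0<\beta<1$, let the partition of unity vanish within a distance of order $H$ from the artificial boundaries, and let the absorption be at least some negative power of $\kappa$. Then the preconditioned operator tends to the identity faster than any power of $\kappa^{-1}$, with a coarse space of dimension $O(\kappa^2/H)$. On weakly absorbing, well-resolved interior subdomains, the degree $\kappa H$ is of optimal order for the local approximation.

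\section{Introduction}

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron with outer unit normal $n$. We study iterative solvers for edge element discretizations of
\begin{equation}\label{eq:maxwell}
\left\{\begin{aligned}
&\curl\curl E-(\kappa^2+\ii\epsilon)E=J&&\text{in }\Omega,\\
&(\curl E)\times n-\ii\kappa E_T=g&&\text{on }\partial\Omega.
\end{aligned}\right.
\end{equation}
Here $E_T=(n\times E)\times n$, the wave number $\kappa\ge1$ is large, and $0\le\epsilon\le\kappa^2$.

Two-level Schwarz methods with grid coarse spaces were shown in \cite{BDGST} to be robust for $\epsilon\sim\kappa^2$. Extending their work on the Helmholtz equation \cite{HL}, Li and Hu \cite{LH} reached $\epsilon\sim\kappa$ with a coarse space made of local eigenfunctions. Their proof requires this space to approximate the weighted local discrete Maxwell-harmonic fields within a tolerance that is a negative power of $\kappa$. Since the eigenproblems are expensive, they also proposed an economical space \cite[Section 6]{LH}. One pulls back the vector spherical harmonics of degree at most $\mu$ to the boundary of a subdomain and solves the local problems with these impedance data. For subdomains of size $H\sim\kappa^{-\beta}$ the empirical choice $\mu=\kappa^{1-\beta/2}$ works well in their tests, but no analysis is given. Can such a space reach the required tolerance, and for which $\mu$?

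The known estimates do not settle this. With oversampling, local eigenfunctions give errors that decay exponentially in a power of the dimension. See \cite{BL,HMP} for elliptic equations, \cite{MAS} for the Helmholtz equation and \cite{MZ} for $H(\curl)$-elliptic problems; randomized sampling imitates these optimal spaces \cite{BS}. Spaces generated by prescribed boundary data have instead been analyzed by approximating traces, as in the edge multiscale methods \cite{FGLW,FGLL}. The recent Helmholtz bound in \cite{FGLL} holds for $\kappa H\ll1$ and is algebraic in the number of data. The Maxwell analysis in \cite{WLL}, which allows variable coefficients and uses Haar wavelets as impedance data, assumes $\kappa H\lesssim1$. With an algebraic rate, the tolerance of \cite{LH} asks for a number of data per wavelength that grows like a power of $\kappa$. Spherical harmonics look particularly ill-suited to a polyhedron, since both the pull-back and the impedance traces of smooth fields jump across its edges.

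In this paper we show that, on convex subdomains, a fixed number of spherical harmonics per square wavelength is enough. Let $d$ be the distance to the boundary of an interior subdomain, $S$ its discrete stability constant, $h$ the mesh size and $p$ the order of the elements. If $\mu\ge C_0\kappa H$ and $1\le m\le c_0(\kappa h)^{-p}$, then each discrete Maxwell-harmonic field of unit energy norm has an economical approximation whose error, measured in the energy norm with the weight
\[
\exp(\sigma\min\{\kappa d,m\}),
\]
is $O(m+S)$, where $\sigma>0$ is a constant (Theorem \ref{thm:local}). The field is thus approximated exponentially well in the interior, although its impedance data need not be approximated at all. We deduce a convergence theorem for the economical preconditioner in which $\epsilon$ may be any negative power of $\kappa$ (Theorem \ref{thm:global} and Corollary \ref{cor:robust}). For weak absorption and fine meshes, no local space of dimension $o((\kappa H)^2)$ is accurate (Theorem \ref{thm:lower}), so the eigenproblems can save at most a constant factor in the dimension.

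The results need constant coefficients and convex subdomains. For the preconditioner to be robust, our bounds also need an overlap of a growing number of wavelengths and a partition of unity that vanishes to sufficiently high order at the artificial boundaries. In particular, minimal overlap is not covered. On interior subdomains we use the space of \cite{LH} unchanged. On faces in $\partial\Omega$ we add piecewise constant data, as used in \cite{WLL}. Their total number is of lower order, and we do not know whether they can be omitted.

The main tool is a Carleman-type estimate for N\'ed\'elec functions whose traces annihilate the chosen data (Theorem \ref{thm:carleman}). Its proof tests the discrete equation with fields that are smooth on the scale of a wavelength, so the approximation error on the artificial boundary only has to be smaller than a fixed constant. These fields come from a Faddeev-type inverse of the Helmholtz operator, a device from inverse problems \cite{SU,KSU}. Continuous Carleman estimates have been combined with finite element consistency in \cite{BNO}, and transferred to finite element spaces in \cite{LW}, for the study of unique continuation and inverse problems.

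The rest of the paper is arranged as follows. Section \ref{sec:prelim} describes the discretization, the subdomains and the boundary data. Section \ref{sec:stab} proves the weighted estimates on one subdomain. The preconditioner is recalled in Section \ref{sec:prec} and analyzed in Section \ref{sec:conv}. Section \ref{sec:lower} gives the lower bound, and the appendix treats approximation by pulled-back spherical harmonics.

\section{Preliminary}\label{sec:prelim}

\subsection{Notations}
We write $\|\cdot\|_{j,G}$ and $|\cdot|_{j,G}$ for the norm and seminorm of $H^j(G)$, and $\|\cdot\|_G$ for the $L^2$ norm. Let $\mathcal T_h$ be a shape-regular, quasi-uniform tetrahedral mesh of $\Omega$ with $\kappa h\le1$. For a union of elements $G$, let $V_h(G)$ be the N\'ed\'elec space of the first kind and of fixed order $p\ge1$, with canonical interpolation $r_h$ \cite{Monk}. For a positive weight $W$ put
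\[
\tn v_{W,G}^2=\|W\curl v\|_G^2+\kappa^2\|Wv\|_G^2+\kappa\|Wv_T\|_{\partial G}^2 .
\]
The energy norm $\tn v_G$ is the case $W=1$.

Constants hidden in $\lesssim$ and $\sim$ may depend on $p$, on $\Omega$, on the mesh regularity and on the constants in the assumptions. They do not depend on $\kappa,\epsilon,h$ or on the parameters $H,\delta,\mu,\eta,m,l$ introduced below.

\subsection{The sesquilinear forms and their basic properties}
Define
\[
a_G(v,w)=(\curl v,\curl w)_G-(\kappa^2+\ii\epsilon)(v,w)_G-\ii\kappa\langle v_T,w_T\rangle_{\partial G}.
\]
The operator $A_\epsilon$ on $V_h(\Omega)$ given by $(A_\epsilon v,w)_\Omega=a_\Omega(v,w)$ is the discretization of \eqref{eq:maxwell}. We have
\begin{equation}\label{eq:coer}
|a_G(v,w)|\le\sqrt2\,\tn v_{W,G}\tn w_{1/W,G},\qquad
|a_G(v,v)|\ge\frac{\epsilon}{3\kappa^2}\tn v_G^2 .
\end{equation}
For $\epsilon>0$ the second bound follows from $\tn v_G^2\le\operatorname{Re}a_G(v,v)+2\kappa^2\epsilon^{-1}|\operatorname{Im}a_G(v,v)|$.

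Let $I_h$ be either $r_h$ or the interpolation by point values of \cite[Appendix A]{LH}. On each element, $I_h$ is a projection that is bounded in the maximum norm. The same holds for its action on the tangential trace on each mesh face.

\begin{lemma}\label{lem:mult}
Let $K$ be an element, $f$ a face of $K$, $v\in V_h(K)$ and $\vartheta$ a Lipschitz function. Then
\begin{gather*}
\|I_h(\vartheta v)-\vartheta v\|_K+h\|\curl I_h(\vartheta v)-\vartheta\curl v\|_K\lesssim h\|\nabla\vartheta\|_{L^\infty(K)}\|v\|_K,\\
\|(I_h(\vartheta v)-\vartheta v)_T\|_f\lesssim h\|\nabla\vartheta\|_{L^\infty(K)}\|v_T\|_f .
\end{gather*}
\end{lemma}
\begin{proof}
The left-hand sides do not change when a constant is subtracted from $\vartheta$, so we may assume $|\vartheta|\le h\|\nabla\vartheta\|_{L^\infty(K)}$ on $K$. Now bound each term separately, using the maximum norm bound for $I_h$ and inverse inequalities.
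\end{proof}

\subsection{Subdomains and boundary data}
Let $\overline\Omega=\bigcup_{l=1}^N\overline{\Omega}_l$, where each $\Omega_l$ is a union of elements.

\begin{assumption}[Convex subdomains]\label{ass:sub}
Each $\Omega_l$ is a convex polyhedron of diameter at most $H$, where $\kappa H\ge1$. It contains a ball of radius $\gtrsim H$ with center $x_l$, and each of its faces contains a disc of radius $\gtrsim H$. Each face either has its relative interior in $\Omega$ or lies in $\partial\Omega$, and there is at least one face of the first kind. Each closed element meets $O(1)$ of the sets $\overline\Omega_l$.
\end{assumption}

This assumption is in force throughout. It implies that $\Omega_l$ has $O(1)$ faces. Let $\Gamma_l$ and $\Sigma_l$ be the unions of the closed faces of the first and second kind. We call $\Omega_l$ interior if $\Sigma_l=\emptyset$. For a face $F$, let $\ell_F$ be the signed distance to its plane, positive in $\Omega_l$, and put
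\[
d_l=\min_{F\subset\Gamma_l}\ell_F .
\]
On interior subdomains and on boxes, $d_l=\dist(\cdot,\Gamma_l)$.

Write $a_l=a_{\Omega_l}$, and let $S_l$ be the smallest constant such that
\begin{equation}\label{eq:S}
\tn v_{\Omega_l}\le S_l\sup_{0\ne w\in V_h(\Omega_l)}\frac{|a_l(v,w)|}{\tn w_{\Omega_l}},\qquad\forall v\in V_h(\Omega_l).
\end{equation}
By \eqref{eq:coer}, $2^{-1/2}\le S_l\le3\kappa^2/\epsilon$. When $\epsilon=0$ we assume that $S_l$ is finite.

Let $X^\mu$ be the span of the tangential vector spherical harmonics $\nabla_SY_j^k$ and $\nabla_SY_j^k\times e_r$ with $1\le j\le\mu$ and $|k|\le j$. Its dimension is $2\mu(\mu+2)$. Let $\Phi_l(x)=(x-x_l)/|x-x_l|$ map $\partial\Omega_l$ onto $\mathbb S^2$, and let $\Phi_l^*\hat g=H(D\Phi_l)^t(\hat g\circ\Phi_l)$ be the covariant pull-back, where $D\Phi_l$ is the tangential differential and the factor $H$ is a normalization. The data of \cite{LH} form the space
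\[
\Lambda^\mu(\Gamma_l)=r_h\big((\Phi_l^*X^\mu)|_{\Gamma_l}\big).
\]
For $0<\eta\le1$, cut each face in $\Sigma_l$ by a grid of squares of diameter $\eta/\kappa$. Let $\Lambda_\eta(\Sigma_l)$ consist of the tangential fields that are constant on each cell. Extending by zero, we set
\[
\Lambda_l=\Lambda^\mu(\Gamma_l)\oplus\Lambda_\eta(\Sigma_l).
\]

\section{Weighted stability results on a subdomain}\label{sec:stab}

In this section we fix $l$, omit this index, and use the variable $\kappa(x-x_l)$. This multiplies the form and the squared norms by the same factor. We may therefore take $\kappa=1$, and $h$ now stands for $\kappa h$. The subdomain becomes a convex polyhedron $G$ of diameter at most $L=\kappa H\ge1$, which contains a ball $B(0,R)$ with $R\gtrsim L$. Norms without a domain are taken over $G$. The divergence theorem for $|u|^2x$ gives
\begin{equation}\label{eq:trace}
\|u\|_{\partial G}^2\lesssim\|u\|\,\|u\|_{1,G}.
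\end{equation}
With $\omega=1+\ii\epsilon/\kappa^2$, we use the symmetric bilinear form
\[
b(v,w)=a_G(v,\bar w)=\int_G(\curl v\cdot\curl w-\omega\,v\cdot w)-\ii\int_{\partial G}v_T\cdot w_T
\]
and the residual norms
\[
\mathcal R_W(z)=\sup_{0\ne w\in V_h(G)}\frac{|b(z,w)|}{\tn w_{1/W}} .
\]
Fix an even, nonnegative $\varphi\in C_c^\infty(B(0,1))$ with integral one, and let $\varphi_r=r^{-3}\varphi(\cdot/r)$. We denote by $M_ru$ the convolution of $\varphi_r$ with the extension of $u$ by zero.

\subsection{A weighted G\aa rding inequality}
We first show that a discrete field is controlled by its residual and its local averages. The proof reverses the sign of the gradient part, as in \cite[Theorem 3.5]{LH}, and uses a shrinking mollifier of the kind studied in \cite{EG}.

\begin{lemma}\label{lem:garding}
There are constants $r,h_0\in(0,1]$ such that, for $h\le h_0$,
\[
\tn y\lesssim\mathcal R_1(y)+\|M_ry\|,\qquad\forall y\in V_h(G).
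\]
\end{lemma}
\begin{proof}
Until $r$ is fixed, the constants are independent of it. Write $y=Z_0+\nabla q$ with $\dive Z_0=0$ in $G$ and $Z_0\cdot n=0$ on $\partial G$. Since $G$ is convex, $Z_0\in H^1(G)^3$ and $\|\nabla Z_0\|\le\|\curl y\|$; see \cite[Theorem 2.17 and its proof]{ABDG}.

For $r\le\min\{1,R/2\}$ put $t=r/R$ and $(\mathcal Ju)(x)=(M_ru)((1-t)x)$. By convexity, $(1-t)x-x'\in G$ whenever $x\in G$ and $|x'|<r$. Hence $\mathcal J$ maps gradients to gradients, and
\[
\|\mathcal Ju\|\lesssim\|M_ru\|\le\|u\|,\qquad\|\nabla\mathcal Ju\|\lesssim r^{-1}\|u\|.
\]
For $u\in H^1(G)^3$ we also have $\|\nabla\mathcal Ju\|\lesssim\|\nabla u\|$ and $\|u-\mathcal Ju\|\lesssim r\|\nabla u\|$. The last bound follows by integrating $\nabla u$ along the segment from $x$ to $(1-t)x-x'$, whose length is at most $tL+r\lesssim r$.

The field
\[
Z=Z_0+\mathcal J\nabla q=(Z_0-\mathcal JZ_0)+\mathcal Jy
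\]
satisfies $\curl Z=\curl y$ and $\|\nabla Z\|\lesssim r^{-1}\tn y$. Applying \eqref{eq:trace} to the two terms on the right, we get
\[
\|Z\|+\|Z\|_{\partial G}\lesssim r^{1/2}\tn y+r^{-1/2}\|M_ry\|^{1/2}\tn y^{1/2}\lesssim r^{1/2}\tn y+r^{-3/2}\|M_ry\|.
\]
Since $Z\in H^1(G)^3$ has the curl of a N\'ed\'elec function, $e=r_hZ$ is well defined, $\curl e=\curl y$, and $\|Z-e\|_K\lesssim h\|\nabla Z\|_K$ on every element \cite[Theorem 5.41]{Monk}. The elementwise trace and inverse inequalities then give $\|Z-e\|_{\partial G}\lesssim h^{1/2}\|\nabla Z\|$. Consequently
\begin{equation}\label{eq:e}
\mathcal E:=\|e\|+\|e_T\|_{\partial G}\lesssim(r^{1/2}+h^{1/2}r^{-1})\tn y+r^{-3/2}\|M_ry\|.
\end{equation}

Take $w=2\bar e-\bar y$. Then $\curl w=\curl\bar y$ and $\tn w\lesssim\tn y+\mathcal E$, and
\[
b(y,w)=\big(\|\curl y\|^2+\omega\|y\|^2+\ii\|y_T\|_{\partial G}^2\big)-2\omega\int_Gy\cdot\bar e-2\ii\int_{\partial G}y_T\cdot\bar e_T .
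\]
The real and imaginary parts of the bracket add up to at least $\tn y^2$. Thus $\tn y^2\lesssim\mathcal R_1(y)(\tn y+\mathcal E)+\tn y\mathcal E$, which implies $\tn y\lesssim\mathcal R_1(y)+\mathcal E$. Insert \eqref{eq:e}, and choose first $r$ and then $h_0$ so small that the term containing $\tn y$ is absorbed.
\end{proof}

From now on $r$ is fixed and $M=M_r$.

\begin{lemma}\label{lem:wgarding}
There is a constant $\sigma\in(0,1/2]$ with the following property. If $h\le h_0$ and $W$ is a positive Lipschitz function on $\overline G$ with $|\nabla W|\le2\sigma W$, then
\[
\tn{r_h(Wz)}\lesssim\tn z_W\lesssim\mathcal R_W(z)+\|WMz\|,\qquad\forall z\in V_h(G).
\]
\end{lemma}
\begin{proof}
In this proof the constants are independent of $\sigma$. For $x,x'\in\overline G$ with $|x-x'|\le1$ we have
\begin{equation}\label{eq:slow}
|W(x)-W(x')|\lesssim\sigma W(x').
\end{equation}
Let $y=r_h(Wz)$, and for $w\in V_h(G)$ let $w'=r_h(Ww)$. Lemma \ref{lem:mult} and \eqref{eq:slow} yield
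\begin{gather*}
\|\curl y-W\curl z\|+\|y-Wz\|+\|(y-Wz)_T\|_{\partial G}\lesssim\sigma\tn z_W,\\
\|W^{-1}\curl w'-\curl w\|+\|W^{-1}w'-w\|+\|(W^{-1}w'-w)_T\|_{\partial G}\lesssim\sigma\tn w.
\end{gather*}
For small $\sigma$ it follows that $\tn y\sim\tn z_W$, that $\tn{w'}_{1/W}\lesssim\tn w$, and that $|b(y,w)-b(z,w')|\lesssim\sigma\tn z_W\tn w$. Hence $\mathcal R_1(y)\lesssim\mathcal R_W(z)+\sigma\tn z_W$. Using \eqref{eq:slow} again,
\[
\|My-WMz\|\le\|M(y-Wz)\|+\|M(Wz)-WMz\|\lesssim\sigma\tn z_W .
\]
Lemma \ref{lem:garding} now gives $\tn z_W\lesssim\mathcal R_W(z)+\|WMz\|+\sigma\tn z_W$. Fix $\sigma$ so small that the last term is absorbed.
\end{proof}

From now on $\sigma$ is fixed as well.

\subsection{Test fields with one-sided decay}
For a smooth field $w$ on $\mathbb R^3$ define
\[
w^\sharp(x)=\max_{|\alpha|\le p+1}\ \sup_{|x'-x|\le1}|\partial^\alpha w(x')|.
\]
The operator $r_h$ reproduces polynomials of degree $p-1$ and preserves the curl of polynomials of degree $p$. Taylor's formula therefore gives, at every point of every closed element,
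\begin{equation}\label{eq:interp}
|w-r_hw|+|\curl(w-r_hw)|\lesssim h^pw^\sharp .
\end{equation}

\begin{lemma}\label{lem:test}
Let $F$ be a face of $G$, $\ell=\ell_F$ and $k\ge0$. Let $\psi\in L^2(\mathbb R^3)^3$ have compact support in $\{k\le\ell\le k+1\}$. Then there is a smooth field $w$ on $\mathbb R^3$ such that
\[
\curl\curl w-\omega w=\varphi_r*\psi
\]
and, for every $m\ge0$,
\[
\|e^{\sigma\min\{\ell,m\}}w^\sharp\|_G+\|e^{\sigma\min\{\ell,m\}}w^\sharp\|_{\partial G}\lesssim(1+m)^{1/2}e^{\sigma k}\|\psi\|_{\mathbb R^3}.
\]
\end{lemma}
\begin{proof}
Use Cartesian coordinates in which the third variable is $t=\ell$. Denote by a hat the Fourier transform in the first two variables, with dual variable $\xi$. Let $\lambda^2=|\xi|^2-\omega$ with $\operatorname{Re}\lambda\ge0$, and put
\[
N_\xi(\tau)=\begin{cases}
e^{-\lambda|\tau|}/(2\lambda),&\operatorname{Re}\lambda\ge\sigma,\\
\mathbf 1_{\{\tau<0\}}\sinh(\lambda\tau)/\lambda,&\operatorname{Re}\lambda<\sigma,
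\end{cases}
\]
where $\sinh(\lambda\tau)/\lambda$ means $\tau$ if $\lambda=0$. In both cases $-N_\xi''+\lambda^2N_\xi$ is the Dirac mass at zero. Moreover,
\begin{equation}\label{eq:kernel}
|N_\xi(\tau)|\le2\sigma^{-1}e^{-\sigma\tau},\qquad\tau\in\mathbb R.
\end{equation}
This is clear in the first case. In the second case we have
\[
|\sinh(\lambda\tau)/\lambda|\le\min\{|\tau|,|\lambda|^{-1}\}e^{|\tau|\operatorname{Re}\lambda},
\]
and we use the first entry of the minimum if $\operatorname{Re}\lambda\le\sigma/2$ and the second entry otherwise.

Define $u$ by $\hat u(\xi,t)=\int N_\xi(t-t')\hat\psi(\xi,t')\,dt'$. By \eqref{eq:kernel}, Minkowski's inequality and Plancherel's theorem,
\begin{equation}\label{eq:u}
\|u(\cdot,t)\|_{\mathbb R^2}\lesssim e^{-\sigma(t-k)}\|\psi\|_{\mathbb R^3},\qquad t\in\mathbb R,
\end{equation}
and $(-\Delta-\omega)u=\psi$ in the sense of distributions. Since
\[
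(\curl\curl-\omega)(I+\omega^{-1}\nabla\dive)=-\Delta-\omega,
\]
the field $w=(I+\omega^{-1}\nabla\dive)(\varphi_r*u)$ solves the required equation. It satisfies $w^\sharp(x)\lesssim\|u\|_{B(x,2)}$.

The part of $\partial G$ in any ball of radius $2$ has area $O(1)$, and $\ell\ge0$ on $\overline G$. By Fubini's theorem and \eqref{eq:u}, the squares of the two norms in the statement are bounded by a constant times
\[
\int_{-2}^\infty e^{2\sigma\min\{t,m\}}\|u(\cdot,t)\|_{\mathbb R^2}^2\,dt\lesssim(1+m)e^{2\sigma k}\|\psi\|_{\mathbb R^3}^2 .\qedhere
\]
\end{proof}

\subsection{A Carleman-type estimate}
The spherical harmonics enter only through the following low-order estimate, which is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:jackson}
Let $L\le\mu\le L/h$. Every tangential field $g$ that belongs to $H^1$ on each face of $\Gamma$ satisfies
\[
\inf_{g_0\in\Lambda^\mu(\Gamma)}\|g-g_0\|_\Gamma\lesssim\Big(\sqrt{L/\mu}+h\mu/L\Big)\Big(\sum_{F\subset\Gamma}\|g\|_{1,F}^2\Big)^{1/2}.
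\]
\end{lemma}

\begin{theorem}\label{thm:carleman}
There are constants $C_0\ge1$ and $c_0\in(0,1]$ with the following property. Let $m\ge1$ be an integer, let $W=e^{-\sigma\min\{d,m\}}$, and suppose that
\[
\mu\ge C_0L,\qquad mh^p\le c_0,\qquad m\eta\le c_0 .
\]
If $z\in V_h(G)$ satisfies $\int_{\partial G}g_0\cdot z_T=0$ for all $g_0\in\Lambda$, then
\begin{equation}\label{eq:carleman}
\tn z_W\lesssim m\,\mathcal R_W(z)+e^{-\sigma m}\|z\|.
\end{equation}
\end{theorem}
\begin{proof}
The spaces $\Lambda^\mu(\Gamma)$ increase with $\mu$, so we may assume $\mu=\lceil C_0L\rceil$. We will choose $c_0$ after $C_0$. Since $h\le c_0^{1/p}$, we may assume $h\le h_0$ and $2C_0h\le1$. Lemma \ref{lem:jackson} then applies, and its first factor is at most
\[
\theta=C_0^{-1/2}+2C_0h .
\]
The hidden constants below are independent of $C_0$ and $c_0$. For integers $k\ge0$ let $G_k=\{x\in G:k\le d(x)<k+1\}$, and put
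\[
U=\max_{k\ge0}e^{-\sigma k}\|Mz\|_{G_k}.
\]

{\it Step 1: a bound for $U$.} Let $\psi$ vanish outside $G_k$ and have $L^2$ norm one. Split $G_k$ into $O(1)$ measurable sets, on each of which $d=\ell_F$ for one face $F\subset\Gamma$. Apply Lemma \ref{lem:test} to the corresponding parts of $\psi$, and let $w$ be the sum of the resulting fields. Then $\curl\curl w-\omega w=\varphi_r*\psi$. Since $0\le d\le\ell_F$ on $\overline G$ for every $F\subset\Gamma$, we obtain
\begin{equation}\label{eq:w}
\|W^{-1}w^\sharp\|_G+\|W^{-1}w^\sharp\|_{\partial G}\lesssim m^{1/2}e^{\sigma k},\qquad\|w^\sharp\|_\Gamma\lesssim e^{\sigma k}.
\end{equation}
The second bound is the case $m=0$ of the lemma. As $\varphi_r$ is even, integration by parts gives
\begin{equation}\label{eq:green}
\int_GMz\cdot\psi=\int_Gz\cdot(\varphi_r*\psi)=b(z,w)-\int_{\partial G}g\cdot z_T,
\end{equation}
where $g=(\curl w)\times n-\ii w_T$.

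Write $b(z,w)=b(z,r_hw)+b(z,w-r_hw)$. From \eqref{eq:coer}, \eqref{eq:interp} and \eqref{eq:w} we get
\[
|b(z,w)|\lesssim m^{1/2}e^{\sigma k}\big(\mathcal R_W(z)+h^p\tn z_W\big).
\]
In the boundary integral we may subtract any element of $\Lambda$ from $g$. On each face $|g|+|\nabla g|\lesssim w^\sharp$, so Lemma \ref{lem:jackson} and the second bound in \eqref{eq:w} give
\[
\Big|\int_\Gamma g\cdot z_T\Big|\lesssim\theta e^{\sigma k}\|z_T\|_\Gamma .
\]
On each cell of $\Sigma$, subtract the value of $g$ at one point of the cell. The remainder is $O(\eta w^\sharp)$ pointwise, whence
\[
\Big|\int_\Sigma g\cdot z_T\Big|\lesssim\eta\|W^{-1}w^\sharp\|_\Sigma\|Wz_T\|_\Sigma\lesssim\eta\,m^{1/2}e^{\sigma k}\tn z_W .
\]
Taking the supremum over $\psi$ and $k$ in \eqref{eq:green}, we arrive at
\begin{equation}\label{eq:U1}
U\lesssim m^{1/2}\big(\mathcal R_W(z)+(h^p+\eta)\tn z_W\big)+\theta\|z_T\|_\Gamma .
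\end{equation}

{\it Step 2: absorption of the trace.} Here we use a second weight, so that $\theta$ can be independent of $m$. Let $W_2=e^{-2\sigma d}$. Then $W_2=1$ on $\Gamma$. Also $W_2\le W$, so that $\mathcal R_{W_2}(z)\le\mathcal R_W(z)$. Finally,
\[
\|W_2Mz\|^2\le\sum_{k\ge0}e^{-2\sigma k}U^2\lesssim U^2 .
\]
Lemma \ref{lem:wgarding} with the weight $W_2$ gives
\[
\|z_T\|_\Gamma\le\tn z_{W_2}\lesssim\mathcal R_W(z)+U .
\]
Choose $C_0$ large and then $c_0$ small, so that $\theta$ is small enough to absorb $U$ in \eqref{eq:U1}. This leaves
\begin{equation}\label{eq:U2}
U\lesssim m^{1/2}\big(\mathcal R_W(z)+(h^p+\eta)\tn z_W\big).
\end{equation}

{\it Step 3: conclusion.} Splitting $G$ into $G_0,\dots,G_{m-1}$ and $\{d\ge m\}$, we find
\[
\|WMz\|^2\le mU^2+e^{-2\sigma m}\|z\|^2 .
\]
Lemma \ref{lem:wgarding} with the weight $W$, together with \eqref{eq:U2}, gives
\[
\tn z_W\lesssim m\,\mathcal R_W(z)+m(h^p+\eta)\tn z_W+e^{-\sigma m}\|z\|.
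\]
Since $m(h^p+\eta)\le2c_0$, a last reduction of $c_0$ proves \eqref{eq:carleman}.
\end{proof}

\section{The economical hybrid Schwarz preconditioner}\label{sec:prec}

We return to the original variables and recall the construction of \cite{LH}.

\subsection{One level preconditioner}
Let $\chi_l$ be Lipschitz functions on $\overline\Omega$ with $0\le\chi_l\le1$ and $\sum_l\chi_l=1$, such that $\chi_l$ vanishes outside $\overline\Omega_l$.

\begin{assumption}[Weights of order $s$]\label{ass:pu}
There are $\delta\ge\kappa^{-1}$ and a fixed integer $s\ge1$ such that, in $\Omega_l$,
\[
\chi_l\lesssim\min\{1,d_l/\delta\}^s,\qquad|\nabla\chi_l|\lesssim\delta^{-1}\min\{1,d_l/\delta\}^{s-1}.
\]
\end{assumption}

We call the weights \emph{flat} if, for some $\delta\ge\kappa^{-1}$, we have $|\nabla\chi_l|\lesssim\delta^{-1}$ and $\chi_l=0$ wherever $d_l\le\delta$. Flat weights satisfy the assumption for every $s$. They exist if each point of $\overline\Omega$ lies in some $\overline\Omega_l$ with $d_l\ge2\delta$. Indeed, it suffices to extend the functions $\min\{1,(d_l/\delta-1)_+\}$ by zero outside $\overline\Omega_l$ and divide them by their sum.

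Let $E_l:V_h(\Omega_l)\to V_h(\Omega)$ keep the degrees of freedom in $\overline\Omega_l$ and set the others to zero. Let $E_l^*$ be its $L^2$ adjoint, let $D_lv=I_h(\chi_lv)$, and let $A_{\epsilon,l}$ be the operator of $a_l$ on $V_h(\Omega_l)$. The one level preconditioner is
\[
B_{\epsilon,1}^{-1}=\sum_{l=1}^ND_lE_lA_{\epsilon,l}^{-1}E_l^* .
\]

\subsection{The economical coarse space}
The discrete Maxwell-harmonic space is
\[
V_h^\partial(\Omega_l)=\{v\in V_h(\Omega_l):a_l(v,w)=0\text{ for all }w\in V_h(\Omega_l)\text{ with }w_T|_{\Gamma_l}=0\}.
\]
For tangential data $g$, define $\mathcal H_lg\in V_h(\Omega_l)$ by $a_l(\mathcal H_lg,w)=\langle g,w_T\rangle_{\partial\Omega_l}$ for all $w\in V_h(\Omega_l)$. The local and global coarse spaces are
\[
Y_l=\mathcal H_l(\Lambda_l),\qquad V_0=\sum_{l=1}^ND_lE_lY_l .
\]
By Assumption \ref{ass:sub}, there are $O(H^{-3})$ subdomains and $O(H^{-2})$ faces in $\partial\Omega$. Each such face has $O((\kappa H/\eta)^2)$ cells. Therefore
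\begin{equation}\label{eq:dim}
\dim V_0\lesssim\mu^2H^{-3}+\kappa^2\eta^{-2}.
\end{equation}
For $\epsilon>0$, let $P_0$ be the Galerkin projection onto $V_0$ with respect to $a_\Omega$, which exists by \eqref{eq:coer}. The hybrid preconditioner is
\[
B_\epsilon^{-1}=(I-P_0)B_{\epsilon,1}^{-1}+P_0A_\epsilon^{-1},
\]
where $P_0A_\epsilon^{-1}$ is the solution operator of the coarse problem.

\section{The main convergence results}\label{sec:conv}

Let $\sigma$, $C_0$ and $c_0$ be the constants of Section \ref{sec:stab}.

\begin{assumption}\label{ass:par}
The degree $\mu$, the cell parameter $\eta$ and an integer $m\ge1$ satisfy
\[
\mu\ge C_0\kappa H,\qquad m(\kappa h)^p\le c_0,\qquad m\eta\le c_0 .
\]
\end{assumption}

The condition on $\mu$ does not involve $m$, and $\eta$ plays no role on interior subdomains. We write $W_l=\exp(-\sigma\min\{\kappa d_l,m\})$.

\subsection{Approximation property of the local spaces}

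\begin{theorem}\label{thm:local}
Let Assumptions \ref{ass:sub} and \ref{ass:par} hold, and let $0\le\epsilon\le\kappa^2$ and $S_l<\infty$. For every $v\in V_h^\partial(\Omega_l)$ there is $y\in Y_l$ such that
\begin{equation}\label{eq:local}
\tn{v-y}_{1/W_l,\Omega_l}\lesssim(m+S_l)\tn v_{\Omega_l}.
\end{equation}
\end{theorem}
\begin{proof}
We use the variables and notation of Section \ref{sec:stab}. By duality, there is a linear functional $\Psi$ on $V_h(G)$ that vanishes on $Y$ and satisfies
\[
|\Psi(w)|\le\tn w_{1/W}\quad\forall w\in V_h(G),\qquad\Psi(v)=\min_{y\in Y}\tn{v-y}_{1/W}.
\]
Let $z\in V_h(G)$ solve $b(z,w)=\Psi(w)$ for all $w\in V_h(G)$. Then $\mathcal R_W(z)\le1$. Since $\tn w_{1/W}\le e^{\sigma m}\tn w$, the bound \eqref{eq:S} gives $\tn z\le Se^{\sigma m}$. For $g\in\Lambda$, the symmetry of $b$ yields
\[
\int_{\partial G}g\cdot z_T=b(\mathcal Hg,z)=\Psi(\mathcal Hg)=0 .
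\]
Theorem \ref{thm:carleman} applies and shows that $\tn z_W\lesssim m+S$.

Because $W=1$ on $\Gamma$, the tangential trace of $z-r_h(Wz)$ vanishes there. As $v$ is discrete Maxwell-harmonic, \eqref{eq:coer} and the first inequality of Lemma \ref{lem:wgarding} give
\[
\Psi(v)=b(v,z)=b(v,r_h(Wz))\lesssim\tn v\,\tn z_W\lesssim(m+S)\tn v .\qedhere
\]
\end{proof}

\begin{remark}
Since $W_l\le1$, the approximation satisfies $\tn y_{\Omega_l}\lesssim(m+S_l)\tn v_{\Omega_l}$. The exponential accuracy is thus obtained without exponential growth in $m$ near the boundary. Moreover, $\Lambda^\mu(\Gamma_l)$ may be replaced by any space for which the estimate of Lemma \ref{lem:jackson} holds with a sufficiently small constant factor. By Poincar\'e's inequality, this includes piecewise constant data on convex cells of diameter $c/\kappa$ for a small constant $c$.
\end{remark}

\subsection{Convergence analysis of the preconditioner}
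Operator norms are those induced by $\tn\cdot_\Omega$. The reduction to local approximation follows \cite[Section 5]{LH}.

\begin{theorem}\label{thm:global}
Let Assumptions \ref{ass:sub}, \ref{ass:pu} and \ref{ass:par} hold, and let $0<\epsilon\le\kappa^2$. Then
\begin{equation}\label{eq:global}
\|I-B_\epsilon^{-1}A_\epsilon\|\lesssim\Big(\frac{\kappa^2}\epsilon\Big)^2\Big(m+\frac{\kappa^2}\epsilon\Big)\frac{\zeta}{\kappa h},
\qquad\zeta=(\kappa\delta)^{-s}+e^{-\sigma m}.
\end{equation}
For flat weights one may take $\zeta=e^{-\sigma\min\{\kappa\delta,m\}}$.
\end{theorem}
\begin{proof}
For $v\in V_h(\Omega)$ put $v_l=A_{\epsilon,l}^{-1}E_l^*A_\epsilon v-v|_{\Omega_l}$, so that
\begin{equation}\label{eq:vl}
a_l(v_l,w)=a_\Omega(v,E_lw)-a_l(v,w),\qquad\forall w\in V_h(\Omega_l).
\end{equation}
If $w_T=0$ on $\Gamma_l$, then $E_lw$ is the extension of $w$ by zero and the right-hand side vanishes. Hence $v_l\in V_h^\partial(\Omega_l)$. Since $\sum_lD_lE_l(v|_{\Omega_l})=v$, we have
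\begin{equation}\label{eq:error}
B_\epsilon^{-1}A_\epsilon v-v=(I-P_0)\sum_lD_lE_lv_l .
\end{equation}

For a finite element function $u$ on a union of elements $G$, inverse inequalities give
\begin{equation}\label{eq:inverse}
\kappa\|u\|_G\le\tn u_G\lesssim h^{-1}\|u\|_G .
\end{equation}
Also $\|E_lw\|_\Omega\lesssim\|w\|_{\Omega_l}$ by scaling. The right-hand side of \eqref{eq:vl} is therefore bounded by a constant times $(\kappa h)^{-1}n_l(v)\tn w_{\Omega_l}$, where $n_l(v)^2$ is the contribution to $\tn v_\Omega^2$ of the elements that meet $\overline\Omega_l$. By \eqref{eq:coer} and the finite overlap,
\begin{equation}\label{eq:sum}
\Big(\sum_l\tn{v_l}_{\Omega_l}^2\Big)^{1/2}\lesssim\frac{\kappa^2}\epsilon\,\frac1{\kappa h}\,\tn v_\Omega .
\end{equation}

Next we claim that $W_l(\chi_l+\kappa^{-1}|\nabla\chi_l|)\lesssim\zeta$ in $\Omega_l$. For flat weights this is immediate. In general it follows from $W_l\le e^{-\sigma\kappa d_l}+e^{-\sigma m}$ and
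\[
\chi_l+\kappa^{-1}|\nabla\chi_l|\lesssim\min\{1,(\kappa\delta)^{-s}(1+\kappa d_l)^s\}.
\]
The weight $W_l$ varies by a bounded factor on each element, and $D_lE_lu$ vanishes outside $\overline\Omega_l$. Lemma \ref{lem:mult} thus implies
\begin{equation}\label{eq:cut}
\tn{D_lE_lu}_\Omega\lesssim\zeta\tn u_{1/W_l,\Omega_l},\qquad\forall u\in V_h(\Omega_l).
\end{equation}

Let $y_l\in Y_l$ be the approximation of $v_l$ given by Theorem \ref{thm:local}. We apply C\'ea's lemma to \eqref{eq:error}, and then use the finite overlap, \eqref{eq:cut} and $S_l\le3\kappa^2/\epsilon$. This gives
\begin{align*}
\tn{B_\epsilon^{-1}A_\epsilon v-v}_\Omega
&\lesssim\frac{\kappa^2}\epsilon\Big(\sum_l\tn{D_lE_l(v_l-y_l)}_\Omega^2\Big)^{1/2}\\
&\lesssim\frac{\kappa^2}\epsilon\,\zeta\Big(m+\frac{\kappa^2}\epsilon\Big)\Big(\sum_l\tn{v_l}_{\Omega_l}^2\Big)^{1/2}.
\end{align*}
Now \eqref{eq:global} follows from \eqref{eq:sum}.
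\end{proof}

If $\|I-B_\epsilon^{-1}A_\epsilon\|\le\tau<1$, then $j$ steps of left-preconditioned GMRES in the energy inner product reduce the residual by at least the factor $\tau^j$, as the residual polynomial $(1-t)^j$ shows. We now specialize to power-law scalings, which include those of \cite{LH} with $0<\beta<1$.

\begin{corollary}\label{cor:robust}
Let Assumptions \ref{ass:sub} and \ref{ass:pu} hold. For fixed $\alpha,\gamma>0$, $0<\beta<1$ and $\nu\ge0$, suppose that
\[
h\sim\kappa^{-1-\gamma},\qquad H\sim\kappa^{-\beta},\qquad\kappa\delta\gtrsim\kappa^\alpha,\qquad\kappa^{2-\nu}\le\epsilon\le\kappa^2 .
\]
Take $\mu\ge C_0\kappa H$ and $\eta=c_0/\lceil\log^2\kappa\rceil$. The following statements hold for large $\kappa$, with hidden constants that may depend on the exponents.
\begin{enumerate}
\item We have $\|I-B_\epsilon^{-1}A_\epsilon\|\lesssim\kappa^{3\nu+\gamma-s\alpha}\log^2\kappa$, which tends to zero if $s\alpha>3\nu+\gamma$.
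\item For flat weights, $\|I-B_\epsilon^{-1}A_\epsilon\|=O(\kappa^{-j})$ for every $j$. The same holds in the Euclidean matrix norm.
\item If $\mu=\lceil C_0\kappa H\rceil$, then $\dim V_0\lesssim\kappa^2/H$.
\item Suppose that the weights are flat, and that the form $a_\Omega$ without absorption has an inf-sup constant $\gtrsim\kappa^{-\nu_0}$ on $V_h(\Omega)$ in the energy norm. If $\epsilon=\kappa^{2-\nu}$ with $\nu>\nu_0$, then the operator $A_0$ without absorption satisfies $\|I-B_\epsilon^{-1}A_0\|\lesssim\kappa^{\nu_0-\nu}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $m=\lceil\log^2\kappa\rceil$. Assumption \ref{ass:par} holds for large $\kappa$, and $e^{-\sigma m}$ decays faster than any power of $\kappa^{-1}$. Hence \eqref{eq:global} gives (1) and the first part of (2). Up to a scaling factor, the Euclidean norm of the degrees of freedom is equivalent to the $L^2$ norm. By \eqref{eq:inverse}, the change of norm costs a factor $O(\kappa^\gamma)$, which proves the rest of (2). Statement (3) follows from \eqref{eq:dim}, because $\kappa^2\log^4\kappa\lesssim\kappa^{2+\beta}$.

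For (4), the forms with and without absorption differ by at most $\kappa^{-\nu}\tn v_\Omega\tn w_\Omega$. For large $\kappa$ the form with absorption therefore also has an inf-sup constant $\gtrsim\kappa^{-\nu_0}$, and $\|I-A_\epsilon^{-1}A_0\|\lesssim\kappa^{\nu_0-\nu}$. It remains to write $B_\epsilon^{-1}A_0=(B_\epsilon^{-1}A_\epsilon)(A_\epsilon^{-1}A_0)$ and use (2).
\end{proof}

\begin{remark}
The choice $\mu=\kappa^{1-\beta/2}$ of \cite{LH} satisfies $\mu\ge C_0\kappa H$ for large $\kappa$. Under the hypotheses of Corollary \ref{cor:robust}, it uses more spherical harmonics than needed by a factor of order $1/H$. The constants $C_0$ and $\sigma$ are not explicit, so this is an asymptotic statement and does not determine the best degree at a given wave number.
\end{remark}

\section{A lower bound for the local dimension}\label{sec:lower}

We finally check that the order $\mu\sim\kappa H$ in Theorem \ref{thm:local} cannot be lowered. The argument is the usual count of propagating plane waves.

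\begin{theorem}\label{thm:lower}
Let $\Omega_l$ be an interior subdomain satisfying Assumption \ref{ass:sub}, and let $Q\subset\Omega_l$ be a cube of side $\gtrsim H$. There is a constant $c_1>0$ such that, if
\[
\epsilon H\le\kappa,\qquad\kappa H\ge c_1^{-1},\qquad S_l(\kappa h)^p\le c_1,
\]
then $V_h^\partial(\Omega_l)$ has a subspace $X$ with $\dim X\ge c_1(\kappa H)^2$ and
\[
\kappa\|v\|_Q\ge c_1\tn v_{\Omega_l},\qquad\forall v\in X.
\]
Consequently, for every subspace $Y\subset V_h(\Omega_l)$ with $\dim Y<c_1(\kappa H)^2$ there is a nonzero $v\in V_h^\partial(\Omega_l)$ such that $\inf_{y\in Y}\kappa\|v-y\|_Q\ge c_1\tn v_{\Omega_l}$.
\end{theorem}
\begin{proof}
Use the variables of Section \ref{sec:stab}, with axes parallel to the edges of $Q$. The cube has side $a\sim L$, and $0\le\operatorname{Im}\omega\le1/L$. For large $L$ there are $\gtrsim L^2$ points $\xi\in(2\pi/a)\mathbb Z^2$ with $0<|\xi|\le1/2$. For each of them,
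\[
u_\xi(x)=|\xi|^{-1}(-\xi_2,\xi_1,0)\exp\Big(\ii\xi_1x_1+\ii\xi_2x_2+\ii x_3\sqrt{\omega-|\xi|^2}\Big)
\]
solves $\curl\curl u_\xi=\omega u_\xi$. The square root is bounded and has imaginary part $O(1/L)$, so $|u_\xi|\sim1$ in $B(0,L+2)$. Let $u=\sum c_\xi u_\xi$. Orthogonality on horizontal squares of side $a$ gives
\[
\|u\|_{p+3,B(0,L+2)}^2\lesssim L^3\sum|c_\xi|^2\sim\|u\|_Q^2 .
\]
By the Sobolev embedding, $u^\sharp(x)\lesssim\|u\|_{p+3,B(x,2)}$. As in the proof of Lemma \ref{lem:test}, it follows that $\|u^\sharp\|_G+\|u^\sharp\|_{\partial G}\lesssim\|u\|_Q$.

Let $v\in V_h(G)$ satisfy $b(v,w)=b(u,w)$ for all $w\in V_h(G)$. Integration by parts shows that $b(u,w)=0$ if $w_T=0$ on $\partial G=\Gamma$. Thus $v$ is discrete Maxwell-harmonic. Applying \eqref{eq:S} to $v-r_hu$ and using \eqref{eq:interp}, we get
\[
\tn{v-u}\lesssim S\tn{u-r_hu}\lesssim Sh^p\|u\|_Q .
\]
If $Sh^p$ is small, then $\|v\|_Q\ge\frac12\|u\|_Q\gtrsim\tn v$. The map $u\mapsto v$ is therefore injective, and its range is the required space $X$. For the last assertion, take a nonzero $v\in X$ that is orthogonal to $Y$ in $L^2(Q)$.
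\end{proof}

\begin{remark}
The spectral space of \cite{LH} is spanned by the eigenfunctions of the quotient $\tn{D_lE_lv}_{\Omega_l}^2/\tn v_{\Omega_l}^2$ on $V_h^\partial(\Omega_l)$ whose eigenvalues are at least $\rho^2$. Suppose that the hypotheses of Theorem \ref{thm:lower} hold and that $\chi_l=1$ on the elements that meet $Q$. The quotient is then at least $c_1^2$ on $X$. By the min-max principle, the local spectral space has dimension at least $c_1(\kappa H)^2$ for every $\rho\le c_1$. The economical space with $\mu=\lceil C_0\kappa H\rceil$ is larger by at most a constant factor.
\end{remark}

\appendix
\section{Approximation by pulled-back spherical harmonics}\label{app}

We prove Lemma \ref{lem:jackson}, in the variables of Section \ref{sec:stab}. Normalize $g$ by $\sum_{F\subset\Gamma}\|g\|_{1,F}^2=1$, and put $\varrho=L/\mu\le1$.

First we cut off $g$ near the edges. Let $F_\varrho=\{x\in F:\dist(x,\partial F)<\varrho\}$. We claim that
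\begin{equation}\label{eq:strip}
\|g\|_{F_\varrho}^2\lesssim\varrho\|g\|_{1,F}^2 .
\end{equation}
The face $F$ contains a disc of radius $R'\gtrsim L\ge1$, and we dilate about its center. If $\varrho>R'/2$ the claim is trivial. Otherwise convexity gives $F_\varrho\subset F\setminus(1-\varrho/R')F$. Apply the planar version of \eqref{eq:trace} to $tF$ and integrate over $1-\varrho/R'<t<1$. This bounds the left side of \eqref{eq:strip} by a constant times $L(\varrho/R')\|g\|_{1,F}^2$, as claimed.

Define $g'=\min\{1,\dist(\cdot,\partial F)/\varrho\}\,g$ on each face $F\subset\Gamma$, and $g'=0$ on $\Sigma$. By \eqref{eq:strip},
\[
\|g-g'\|_\Gamma\lesssim\varrho^{1/2},\qquad\|g'\|_F\le1,\qquad|g'|_{1,F}\lesssim\varrho^{-1/2}.
\]

Next we pass to the sphere. The plane of each face has distance at least $R\gtrsim L$ from the origin. Hence $x\mapsto\Phi(Lx)$ is a diffeomorphism of $L^{-1}F$ onto its image, and its derivatives up to any fixed order are uniformly bounded, as are those of its inverse. In particular, for tangential fields $\hat u$ on $\mathbb S^2$,
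\begin{equation}\label{eq:pull}
|\Phi^*\hat u|_{j,F}\lesssim L^{1-j}\|\hat u\|_{j,\mathbb S^2},\qquad j=0,1,2.
\end{equation}
Write $g'=\Phi^*\hat g$. Since $g'$ vanishes on all edges, $\hat g$ belongs to $H^1$ on the whole sphere, and
\[
L\|\hat g\|_{\mathbb S^2}\lesssim1,\qquad\|\hat g\|_{1,\mathbb S^2}\lesssim\varrho^{-1/2}.
\]
The tangential vector spherical harmonics form an orthogonal basis of the square integrable tangential fields, and those of degree $j$ are eigenfields of the Hodge Laplacian with eigenvalue $j(j+1)$; see \cite[Chapter 2]{Nedelec}. The $L^2$ projection $\hat g_\mu$ of $\hat g$ onto $X^\mu$ therefore satisfies
\[
\|\hat g-\hat g_\mu\|_{\mathbb S^2}\lesssim\mu^{-1}\|\hat g\|_{1,\mathbb S^2},\qquad\|\hat g_\mu\|_{j,\mathbb S^2}\lesssim\mu^j\|\hat g\|_{\mathbb S^2}\quad(j=1,2).
\]
For $g_\mu=\Phi^*\hat g_\mu$, the bound \eqref{eq:pull} gives
\[
\|g'-g_\mu\|_\Gamma\lesssim(L/\mu)\varrho^{-1/2}=\varrho^{1/2},\qquad|g_\mu|_{j,F}\lesssim(\mu/L)^j\quad(j=1,2).
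\]

Finally we interpolate. On a mesh triangle $f\subset F$, the operator $r_h$ is bounded on $H^2(f)$ and reproduces constants. By the Bramble--Hilbert lemma,
\[
\|g_\mu-r_hg_\mu\|_f\lesssim h|g_\mu|_{1,f}+h^2|g_\mu|_{2,f}.
\]
Summing the squares and using $h\mu/L\le1$, we get $\|g_\mu-r_hg_\mu\|_\Gamma\lesssim h\mu/L$. The lemma follows with $g_0=r_h(g_\mu|_\Gamma)$.\qed

\end{document}
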